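\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\begin{document}
\title{One step at a time: a short proof of the extended dynamic programming principle for state-dependent preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the extended dynamic programming principle of Possama\"i and Rodriguez Polo. One Taylor expansion replaces the Feynman--Kac equation and the It\^o--Kunita--Wentzell formula. The result covers locally bounded feedback equilibria with polynomially growing moments, whenever the expectation in the formula is defined at the equilibrium. The derivatives in the formula must be continuous, which we show to be automatic for a non-degenerate diffusion. One term of the printed statement has to be corrected, as a counterexample shows.
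\end{abstract}

\section{Introduction}

Bellman's dynamic programming principle (DPP) relies on the agent ranking future outcomes in the same way at all dates. It breaks down when rewards are measured against a reference point which follows the state, as in
\begin{equation}\label{eq:J}
J(t,x,\alpha)\coloneqq\E^{t,x,\alpha}\bigg[\int_t^T f(u,x,X_u,\alpha_u)\dd u+\xi(x,X_T)\bigg].
\end{equation}
Following Strotz \cite{Strotz}, and Ekeland and Lazrak \cite{EL} in continuous time, one then looks for an \emph{equilibrium}: a control which the agent cannot improve, to first order, by a brief deviation.

An equilibrium still satisfies a DPP, with a modified running reward. Two routes to this fact are available. The first goes through the extended Hamilton--Jacobi--Bellman (HJB) system of Bj\"ork, Khapko, and Murgoci \cite{BKM}, who associate a standard control problem to its solutions. Lindensj\"o \cite{Lin} shows that regular equilibria solve this system; see also He and Jiang \cite{HJ}. One derives the Feynman--Kac equation for the continuation value $\Psi(t,x;y)$ with frozen reference point $y$, turns the equilibrium property into a differential inequality, and ends with a verification argument.

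The second route is due to Hern\'andez and Possama\"i \cite{HP}, for preferences depending on the initial time. Their equilibrium inequalities are uniform, and can therefore be added along a time grid. Possama\"i and Rodriguez Polo \cite[Theorem 3.3]{PR} carry this over to \eqref{eq:J}. The resulting extended DPP is the central theorem of their paper, and leads to their system of backward stochastic differential equations (BSDEs). Their proof expands $\Psi$ once with $y$ frozen, by It\^o's formula, and once on the diagonal, by the It\^o--Kunita--Wentzell formula. It inserts the Feynman--Kac equation in both expansions, subtracts them, and passes to the limit.

Both routes use $\partial_t\Psi$, $\nabla_x\Psi$ and $\nabla^2_{xx}\Psi$. None of these appears in the conclusion, and the hypotheses of \cite{PR} do not make $\Psi$ twice differentiable in $x$. Our contributions are the following.

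\textit{$(i)$ A proof by one Taylor expansion.} Two successive selves evaluate the same continuation, at the same date and state. Only their reference points differ, and we expand this difference directly. The three derivatives above never occur, no equation for $\Psi$ is used, and It\^o's formula is applied only to a quadratic polynomial. We keep the summation of \cite{HP} and the splitting of one step from \cite{PR}. Expanding increments to second order is the classical way to prove It\^o-type formulae; see Kunita \cite{Kun}. Our observation is that here it does all the work.

\textit{$(ii)$ A corrected statement.} The formula printed in \cite[Theorem 3.3]{PR} is false, because a derivative in the initial state has been moved inside an expectation. We prove the version with this derivative outside, which is the one used in \cite[Appendix B]{PR}. We also spell out three requirements which are implicit there: the equilibrium is a locally bounded feedback with polynomially growing moments, the derivatives in the formula are continuous, and the expectation is defined at the equilibrium.

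\textit{$(iii)$ The non-degenerate case.} When $\sigma\sigma^\top$ is invertible, we prove the second requirement. We also show that the equilibrium property from one initial state then gives the DPP from all of them. These two points are taken for granted in \cite{PR}. They are the only places where we use parabolic estimates, and the proof in $(i)$ does not depend on them.

Section \ref{sec:model} describes the model, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives two examples. The DPP is proved in Appendix \ref{app:dpp}, and point $(iii)$ in Appendix \ref{app:ell}. We do not revisit the verification and well-posedness theorems of \cite{PR}.

{\footnotesize\textbf{Notations:} $B_R$ is the open ball of radius $R$ centred at the origin, and $\nabla^2_{xy}\Psi$ is the Jacobian in $x$ of $\nabla_y\Psi$. The constant $C$ may change from line to line. The expectation, conditional or not, of $\int g\,\dd r$ is that of $\int g^+\dd r$ minus that of $\int g^-\dd r$. It is \emph{defined} if one of the two is finite. Otherwise it equals $-\infty$, following the convention $\infty-\infty=-\infty$ of \cite{PR}.\par}

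\section{Time-inconsistent stochastic control}\label{sec:model}

\subsection{Probabilistic setting}

Fix $T>0$, a closed set $A\subseteq\R^k$, and maps $\sigma:[0,T]\times\R^n\to\R^{n\times d}$ and $b:[0,T]\times\R^n\times A\to\R^d$. Let $X$ be the canonical process on $C([0,T],\R^n)$. For each initial condition $(s,x)$, the equation $\dd X_r=\sigma(r,X_r)\dd W_r$, $X_s=x$, is assumed to have a unique weak solution $\P^{s,x}$. We write $(\Fc_r)_{r\in[s,T]}$ for the usual augmentation of the filtration of $X$.

A control is an adapted $A$-valued process whose paths are c\`adl\`ag with finitely many jumps. This covers the continuous controls of \cite{PR} and the concatenations used there. A control $\alpha$ is \emph{admissible}, written $\alpha\in\Ac(s,x)$, if the stochastic exponential of $\int_s^\cdot b(r,X_r,\alpha_r)\cdot\dd W_r$ is a $\P^{s,x}$-martingale. It then defines a probability $\P^{s,x,\alpha}$, equivalent to $\P^{s,x}$, under which
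\[
\dd X_r=\sigma(r,X_r)b(r,X_r,\alpha_r)\dd r+\sigma(r,X_r)\dd W^\alpha_r,
\]
for a Brownian motion $W^\alpha$. The expectation is denoted by $\E^{s,x,\alpha}$, or by $\E^\alpha$ when the initial condition is clear.

\subsection{Target functional}

In $f(t,y,x,a)$ and $\xi(y,x)$, the variable $y$ is the reference point and $x$ is the state. The reward of the self acting at time $r$ is
\[
J_r(\alpha)\coloneqq\E^\alpha\bigg[\int_r^T f(u,X_r,X_u,\alpha_u)\dd u+\xi(X_r,X_T)\bigg|\Fc_r\bigg].
\]
Throughout, $\alpha^\star_r=\alpha^\star(r,X_r)$ is a Borel feedback, admissible from every initial condition. We set
\[
\Psi(t,x;y)\coloneqq\E^{t,x,\alpha^\star}\bigg[\int_t^T f(u,y,X_u,\alpha^\star_u)\dd u+\xi(y,X_T)\bigg],\qquad v(t,x)\coloneqq\Psi(t,x;x).
\]

\subsection{Game formulation}

For an admissible $\alpha$ and a stopping time $\theta$, let $\alpha\otimes_\theta\alpha^\star$ equal $\alpha$ before $\theta$ and $\alpha^\star$ from $\theta$ onwards. The family $(\P^{s,x})$ is strong Markov \cite[Section 6.2]{SV}, and the Girsanov density factorises at $\theta$. Hence this control is admissible, its law agrees with that of $\alpha$ on $\Fc_\theta$, and its conditional law after $\theta$ is $\P^{\theta,X_\theta,\alpha^\star}$. In particular, $J_r(\alpha^\star)=v(r,X_r)$.

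\begin{definition}[Equilibrium]\label{def:eq}
The feedback $\alpha^\star$ is an equilibrium from $(s,x)$ if, for each $\varepsilon>0$, there is $\ell_\varepsilon>0$ such that
\[
J_r(\alpha\otimes_{r+\ell}\alpha^\star)\le v(r,X_r)+\varepsilon\ell,\quad\P^{s,x}\text{-a.s.},
\]
whenever $\alpha\in\Ac(s,x)$, $s\le r<r+\ell\le T$ and $\ell<\ell_\varepsilon$.
\end{definition}

An equilibrium in the sense of \cite[Definition 2.4]{PR} has this property from the initial condition $(0,x_0)$ fixed there.

\section{Main results}\label{sec:main}

\subsection{An informal derivation}

Define
\[
p(t,x)\coloneqq\nabla_y\Psi(t,x;x),\qquad q(t,x)\coloneqq\Big(\nabla^2_{xy}\Psi+\tfrac12\nabla^2_{yy}\Psi\Big)(t,x;x).
\]
When the state moves from $x$ to $x+h$, resetting the reference point changes the continuation value by
\[
\Psi(t,x+h;x+h)-\Psi(t,x+h;x)=p(t,x)\cdot h+h\cdot q(t,x)h+o(|h|^2).
\]
Over a short time $\ell$, the increment $h$ has mean close to $\sigma b\,\ell$ and second moment close to $\sigma\sigma^\top\ell$. Resetting thus creates value at the rate
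\[
K(t,x,a)\coloneqq p(t,x)\cdot\sigma(t,x)b(t,x,a)+\Tr\big[\sigma\sigma^\top(t,x)q(t,x)\big].
\]
We therefore expect Bellman's principle to hold for the running reward
\[
g(t,x,a)\coloneqq f(t,x,x,a)-K(t,x,a).
\]

\subsection{Assumptions}

\begin{assumption}[Coefficients]\label{ass:data}
$(i)$ The maps $b$, $\sigma$, $f$ and $\xi$ are continuous, $\sigma$ is bounded, and $b$ is Lipschitz-continuous in $x$, uniformly in $(t,a)$.

$(ii)$ The maps $f$ and $\xi$ are $C^2$ in $y$. For some $m\ge1$, they and their first two derivatives in $y$ are bounded by $C(1+|x|^m+|y|^m+|a|^m)$.

$(iii)$ For each $(s,x)$ and $\alpha\in\Ac(s,x)$, $\sup_{s\le r\le T}|X_r|$ has moments of all orders under $\P^{s,x,\alpha}$.
\end{assumption}

This is \cite[Assumption 3.1]{PR} without its rank condition on $\sigma$. Item $(iii)$ is written there for $(0,x_0)$, and used from every initial condition.

\begin{assumption}[Growth of the feedback]\label{ass:fb}
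The map $\alpha^\star$ is locally bounded, and
\[
\E^{t,x,\alpha^\star}\bigg[\sup_{t\le u\le T}|X_u|^m+\int_t^T|\alpha^\star_u|^m\dd u\bigg]
\]
grows at most polynomially in $x$, uniformly in $t$.
\end{assumption}

By the usual moment estimates, this holds if $A$ is compact. It also holds if $\alpha^\star$ has polynomial growth and $b(t,x,\alpha^\star(t,x))$ has linear growth. It is not listed in \cite{PR}, where the proof instead invokes polynomial bounds on $\nabla_x\Psi$ and on the running reward along the controls.

Under these assumptions $\Psi$ is $C^2$ in $y$, and $\Psi$ and $v$ have polynomial growth. The only further regularity we use concerns the derivatives which define $K$:
\begin{equation}\label{eq:R}\tag{R}
\nabla_y\Psi,\ \nabla^2_{xy}\Psi\text{ and }\nabla^2_{yy}\Psi\text{ exist and are continuous on }[0,T)\times\R^n\times\R^n.
\end{equation}

\subsection{The extended dynamic programming principle}

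\begin{theorem}[Extended DPP]\label{thm:dpp}
Let Assumptions \ref{ass:data} and \ref{ass:fb} and condition \eqref{eq:R} hold, and let $\alpha^\star$ be an equilibrium from $(t_0,x_0)$. For $t_0\le s\le t\le T$ and $\alpha\in\Ac(t_0,x_0)$,
\begin{equation}\label{eq:cond}
v(s,X_s)\ge\E^\alpha\bigg[v(t,X_t)+\int_s^t g(r,X_r,\alpha_r)\dd r\bigg|\Fc_s\bigg],\quad\text{a.s.}
\end{equation}
For $\alpha=\alpha^\star$, equality holds wherever the right-hand side is defined. In particular, for $(s,x)=(t_0,x_0)$,
\begin{equation}\label{eq:dpp}
v(s,x)=\sup_{\alpha\in\Ac(s,x)}\E^{s,x,\alpha}\bigg[v(t,X_t)+\int_s^t\big(f(r,X_r,X_r,\alpha_r)-K(r,X_r,\alpha_r)\big)\dd r\bigg],
\end{equation}
and $\alpha^\star$ attains the supremum, provided that the expectation is defined for $\alpha^\star$.
\end{theorem}

The proof is in Appendix \ref{app:dpp}. Derivatives in $y$ can be taken under the expectation defining $\Psi$. The terms of $K$ involving $\nabla_y\Psi$ and $\nabla^2_{yy}\Psi$ are therefore those of \cite[Theorem 3.3]{PR}. The mixed term is
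\begin{equation}\label{eq:mixed}
\nabla^2_{xy}\Psi(r,x;y)=\nabla_x\,\E^{r,x,\alpha^\star}\bigg[\nabla_y\xi(y,X_T)+\int_r^T\nabla_yf(u,y,X_u,\alpha^\star_u)\dd u\bigg],
\end{equation}
whereas the printed statement applies $\nabla_x$ to $\xi$ and $f$ inside the expectation; see Section \ref{sec:counter}.

The proof in \cite{PR} applies the equilibrium inequality from every initial condition. With that reading, Theorem \ref{thm:dpp} gives \eqref{eq:dpp} at every $(s,x)$. For a non-degenerate diffusion, neither that reading nor \eqref{eq:R} has to be assumed.

\begin{proposition}[Non-degenerate case]\label{prop:ell}
Let Assumptions \ref{ass:data} and \ref{ass:fb} hold, and let $\sigma\sigma^\top$ be invertible everywhere. Then \eqref{eq:R} holds. If $\alpha^\star$ is an equilibrium from some $(0,x_0)$, then \eqref{eq:dpp} holds and is attained by $\alpha^\star$, for all $0\le s\le t\le T$ and $x\in\R^n$ such that the expectation is defined for $\alpha^\star$.
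\end{proposition}

The proof is in Appendix \ref{app:ell}.

\subsection{A necessity result}

The corrected principle yields the optimality condition and the value equation of \cite[Theorem 3.7]{PR}, by the same martingale argument as there. The proof is at the end of Appendix \ref{app:dpp}.

\begin{corollary}\label{cor:nec}
In the setting of Theorem \ref{thm:dpp}, suppose also that $v\in C^{1,2}([0,T)\times\R^n)$. Set $Y_r\coloneqq v(r,X_r)$ and $Z_r\coloneqq(\sigma^\top\nabla_xv)(r,X_r)$. Then, on $[t_0,T)$,
\[
\dd Y_r=-\sup_{a\in A}\big\{g(r,X_r,a)+b(r,X_r,a)\cdot Z_r\big\}\dd r+Z_r\cdot\dd W_r,
\]
and $\alpha^\star_r$ attains the supremum, $\dd r\otimes\P^{t_0,x_0}$-a.e.
\end{corollary}

\section{Two examples}\label{sec:ex}

In both examples $A=\{0\}$, so the only control is an equilibrium. All the assumptions above, and \cite[Assumption 3.1]{PR}, are satisfied.

\subsection{The mixed derivative}\label{sec:counter}

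Take $n=d=T=1$, $\sigma=1$, $b(t,x,a)=x$, $f=0$ and $\xi(y,x)=xy$. Then $\Psi(t,x;y)=\mathrm e^{1-t}xy$. The mixed term \eqref{eq:mixed} is $\mathrm e^{1-r}$, while the printed one is $\E[\partial^2_{yx}\xi]=1$. Starting from $(0,0)$, we have $\E[X_r^2]=(\mathrm e^{2r}-1)/2$. With $s=x=0$ and $t=1$, the printed formula would give
\[
0=v(0,0)=\E[X_1^2]-\int_0^1\big(\mathrm e^{1-r}\E[X_r^2]+1\big)\dd r=\mathrm e-2.
\]
Replacing the term $1$ by $\mathrm e^{1-r}$ restores the equality.

\subsection{A continuation value which is not twice differentiable}

Take $n=d=2$, $\sigma=I_2$ and $b=0$. Let $w$ be compactly supported, smooth away from $0$, and equal to $x_1x_2\log\log(1/|x|)$ near $0$. This classical function is $C^1$ and has a continuous distributional Laplacian, but it is not twice differentiable at $0$. Set $\xi(y,x)=y_1w(x)$ and $f(t,y,x,a)=-\frac12y_1\Delta w(x)$. Dynkin's formula, applied to mollifications of $w$, gives $\Psi(t,x;y)=y_1w(x)$. Thus \eqref{eq:R} holds, while the $C^{1,2}$ regularity used by both earlier routes fails.

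\begin{thebibliography}{99}\small
\bibitem{BKM} T. Bj\"ork, M. Khapko, and A. Murgoci. Time inconsistent stochastic control in continuous time: theory and examples. arXiv:1612.03650, 2016.
\bibitem{Dur} R. Durrett. \emph{Probability: theory and examples}. Cambridge University Press, 5th edition, 2019.
\bibitem{EL} I. Ekeland and A. Lazrak. Being serious about non-commitment: subgame perfect equilibrium in continuous time. arXiv:math/0604264, 2006.
\bibitem{HJ} X.D. He and Z. Jiang. On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM Journal on Control and Optimization}, 59(5):3860--3886, 2021.
\bibitem{HP} C. Hern\'andez and D. Possama\"i. Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents. \emph{The Annals of Applied Probability}, 33(2):1396--1458, 2023.
\bibitem{Kal} O. Kallenberg. \emph{Foundations of modern probability}. Springer, 2nd edition, 2002.
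\bibitem{Kry} N.V. Krylov. \emph{Controlled diffusion processes}. Springer, 1980.
\bibitem{Kun} H. Kunita. Some extensions of It\^o's formula. \emph{S\'eminaire de probabilit\'es}, XV:118--141, 1981.
\bibitem{LSU} O.A. Lady\v{z}enskaja, V.A. Solonnikov, and N.N. Ural'ceva. \emph{Linear and quasi-linear equations of parabolic type}. American Mathematical Society, 1968.
\bibitem{Lin} K. Lindensj\"o. A regular equilibrium solves the extended HJB system. \emph{Operations Research Letters}, 47(5):427--432, 2019.
\bibitem{PR} D. Possama\"i and M. Rodriguez Polo. Here, there and everywhere: state-dependent time-inconsistent stochastic control. arXiv:2603.22022, version of March 2026.
\bibitem{SVs} D.W. Stroock and S.R.S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In \emph{Proceedings of the sixth Berkeley symposium on mathematical statistics and probability}, volume III, pages 333--359, 1972.
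\bibitem{SV} D.W. Stroock and S.R.S. Varadhan. \emph{Multidimensional diffusion processes}. Springer, 1979.
\bibitem{Strotz} R.H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{The Review of Economic Studies}, 23(3):165--180, 1955.
\end{thebibliography}

\appendix

\section{Proof of the extended dynamic programming principle}\label{app:dpp}

Fix $\alpha\in\Ac(t_0,x_0)$ and $t_0\le s<t\le T$. Take an integer $R$ such that $t_R\coloneqq t\wedge(T-1/R)>s$, and set
\[
\tau\coloneqq t_R\wedge\inf\{u\ge s:|X_u|+|\alpha_u|>R\},\qquad M_u\coloneqq v(u,X_u)+\int_s^ug(r,X_r,\alpha_r)\dd r.
\]
Consider a step $[r,r+\ell]\subseteq[s,t_R]$ and let $\theta\coloneqq(r+\ell)\wedge\tau$. On $\{r<\tau\}$, define
\[
G\coloneqq\int_r^\theta f(u,X_r,X_u,\alpha_u)\dd u+\Psi(\theta,X_\theta;X_r)-v(r,X_r).
\]
Note that $\alpha\otimes_\theta\alpha^\star=(\alpha\otimes_\tau\alpha^\star)\otimes_{r+\ell}\alpha^\star$. Conditioning on $\Fc_\theta$ and using Definition \ref{def:eq}, we get for $\ell<\ell_\varepsilon$
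\begin{equation}\label{eq:gain}
\E^\alpha[G|\Fc_r]=J_r(\alpha\otimes_\theta\alpha^\star)-v(r,X_r)\le\varepsilon\ell,\quad\text{on }\{r<\tau\}.
\end{equation}
For $\alpha=\alpha^\star$, this gain is zero. The next lemma shows that, to first order, the gain is the expected increment of $M$.

\begin{lemma}\label{lem:step}
There is a deterministic function $\eta$, independent of $r$, with $\eta(0+)=0$ and
\[
\big|\E^\alpha[M_\theta-M_r-G|\Fc_r]\big|\le\eta(\ell)\big(\ell+\P^\alpha[\tau<r+\ell|\Fc_r]\big),\quad\text{on }\{r<\tau\}.
\]
\end{lemma}

\begin{proof}
We work on $\{r<\tau\}$, and write $x\coloneqq X_r$, $h\coloneqq X_\theta-x$ and $\rho\coloneqq\ell+\sup_{r\le u\le\theta}|X_u-x|$. Before $\tau$, time stays in $[s,t_R]$, and states and actions have norm at most $R$. On this compact set, $b$, $\sigma$, $f$ and the derivatives in \eqref{eq:R} are bounded and have a common non-decreasing modulus of continuity $\mu$. We may take $\mu(z)\ge z$. By definition,
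\[
M_\theta-M_r-G=\Delta-\int_r^\theta K(u,X_u,\alpha_u)\dd u+\int_r^\theta\big(f(u,X_u,X_u,\alpha_u)-f(u,x,X_u,\alpha_u)\big)\dd u,
\]
where $\Delta\coloneqq\Psi(\theta,x+h;x+h)-\Psi(\theta,x+h;x)$. The last integral is bounded by $\ell\mu(\rho)$. Expanding $\nabla_y\Psi(\theta,\cdot\,;\cdot)$ to first order at $(x,x)$ gives
\[
\Delta=\int_0^1\nabla_y\Psi(\theta,x+h;x+\lambda h)\cdot h\,\dd\lambda=p(\theta,x)\cdot h+h\cdot q(\theta,x)h+O\big(\mu(\rho)\rho^2\big).
\]
Let $Q(z)\coloneqq p(r+\ell,x)\cdot z+z\cdot q(r+\ell,x)z$. Since $\theta=r+\ell$ unless $\tau<r+\ell$, and $|h|\le2R$,
\[
|\Delta-Q(h)|\le C\mu(\rho)\rho^2+C\mu(\ell)\one_{\{\tau<r+\ell\}}.
\]
The polynomial $Q$ has bounded $\Fc_r$-measurable coefficients, so It\^o's formula gives
\[
Q(h)=\int_r^\theta\Big(\nabla Q(X_u-x)\cdot\sigma(u,X_u)b(u,X_u,\alpha_u)+\Tr\big[\sigma\sigma^\top(u,X_u)q(r+\ell,x)\big]\Big)\dd u+N,
\]
with $\E^\alpha[N|\Fc_r]=0$. The integrand is within $C\mu(\rho)$ of $K(u,X_u,\alpha_u)$. Altogether,
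\[
|M_\theta-M_r-G-N|\le C\mu(\rho)(\ell+\rho^2)+C\mu(\ell)\one_{\{\tau<r+\ell\}}.
\]
The Burkholder--Davis--Gundy inequality gives $\E^\alpha[\rho^j|\Fc_r]\le C\ell^{j/2}$ for $j=1,2,3$. As $\rho$ is bounded, for each $\delta>0$ there is $C_\delta$ with $\mu(\rho)\le\delta+C_\delta\rho$. The first term on the right thus has conditional expectation at most $C(\delta+C_\delta\sqrt\ell)\ell$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dpp}]
Divide $[s,t_R]$ into steps of equal length $\ell<\ell_\varepsilon$. Add \eqref{eq:gain} and Lemma \ref{lem:step} over these steps. The events $\{r<\tau<r+\ell\}$ are disjoint, so
\[
\E^\alpha[M_\tau-M_s|\Fc_s]\le\varepsilon T+(T+1)\eta(\ell).
\]
For $\alpha^\star$, the same bound holds for the absolute value. Let $\ell\to0$ and then $\varepsilon\to0$. Writing $g_r\coloneqq g(r,X_r,\alpha_r)$, we obtain
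\begin{equation}\label{eq:local}
\E^\alpha\bigg[v(\tau,X_\tau)+\int_s^\tau g_r^+\dd r\bigg|\Fc_s\bigg]\le v(s,X_s)+\E^\alpha\bigg[\int_s^\tau g_r^-\dd r\bigg|\Fc_s\bigg],
\end{equation}
with equality for $\alpha^\star$.

Now let $R\to\infty$. The paths of $X$ and $\alpha$ are bounded, so $\tau$ increases to $t$ and equals $t_R$ for large $R$. If $t<T$, it follows that $v(\tau,X_\tau)\to v(t,X_t)$. The same holds if $t=T$. Indeed, $v(t_R,X_{t_R})=J_{t_R}(\alpha^\star)$ is the conditional expectation, given $\Fc_{t_R}$, of a dominated sequence converging to $\xi(X_T,X_T)$. It therefore tends a.s.\ to $\xi(X_T,X_T)=v(T,X_T)$, by the dominated form of L\'evy's upward theorem \cite[Section 4.6]{Dur}.

Since $v$ has polynomial growth, Assumption \ref{ass:data}$(iii)$ allows dominated convergence for $v(\tau,X_\tau)$ in \eqref{eq:local}. Monotone convergence applies to the two integrals. This proves \eqref{eq:cond} and its equality case. Finally, \eqref{eq:dpp} follows because $\Fc_{t_0}$ is trivial.
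\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nec}]
As \eqref{eq:local} holds for all $s<t$, the process $M$ started at $t_0$ is a local $\P^\alpha$-super-martingale on $[t_0,T)$, and a local martingale for $\alpha^\star$. By It\^o's formula, its drift is
\[
\big(\partial_tv+\tfrac12\Tr[\sigma\sigma^\top\nabla^2_{xx}v]\big)(r,X_r)+g(r,X_r,\alpha_r)+b(r,X_r,\alpha_r)\cdot Z_r.
\]
This is a.e.\ non-positive, and a.e.\ zero for $\alpha^\star$. Constant controls are admissible, since $b(\cdot,\cdot,a)$ has linear growth and $\sigma$ is bounded. Letting them range over a countable dense subset of $A$ gives both claims.
\end{proof}

\section{Proof for the non-degenerate case}\label{app:ell}

We work under the hypotheses of Proposition \ref{prop:ell}, and begin with the probabilistic form of a classical interior estimate. Let $D\coloneqq[0,S)\times B_R$ and $D'\coloneqq[0,S']\times\bar B_{R'}$, where $0<S'<S\le T$ and $0<R'<R$. Let $\zeta$ be the exit time of $(u,X_u)$ from $D$.

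\begin{lemma}\label{lem:int}
There are $C,\gamma>0$ such that, for all bounded Borel functions $\varphi$ and $\psi$ on $\bar D$, the function
\[
w(t,x)\coloneqq\E^{t,x,\alpha^\star}\bigg[\int_t^\zeta\psi(u,X_u)\dd u+\varphi(\zeta,X_\zeta)\bigg]
\]
satisfies $\|w\|_{C^\gamma(D')}+\|\nabla_xw\|_{C^\gamma(D')}\le C(\|\varphi\|_\infty+\|\psi\|_\infty)$.
\end{lemma}

\begin{proof}
On $\bar D$, the generator $L$ of $X$ under $\alpha^\star$ has continuous, uniformly elliptic leading coefficients and a bounded drift. Fix $\kappa>n+2$ and suppose first that $\varphi$ is smooth. We use three facts of linear parabolic theory \cite[Sections IV.9, IV.10 and II.3]{LSU}.
\begin{itemize}
\item The equation $(\partial_t+L)\tilde w=-\psi$, with lateral and terminal data $\varphi$, has a solution in $W^{1,2}_\kappa(D)$.
\item This solution satisfies $\|\tilde w\|_{W^{1,2}_\kappa(D')}\le C(\|\tilde w\|_\infty+\|\psi\|_\infty)$.
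\item The $W^{1,2}_\kappa(D')$ norm controls H\"older norms of $\tilde w$ and $\nabla_x\tilde w$ on $D'$.
\end{itemize}
It\^o's formula holds for functions in $W^{1,2}_\kappa(D)$ \cite[Section 2.10]{Kry}, so $\tilde w=w$ and the estimate follows.

Now fix $\psi$ and $c>0$. Consider the functions $|\varphi|\le c$ for which the estimate holds with $c$ in place of $\|\varphi\|_\infty$. This class is closed under pointwise limits, by dominated convergence and the Arzel\`a--Ascoli theorem. Hence it contains all Borel functions bounded by $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ell}]
\textit{Step 1: regularity.} For $j\in\{0,1,2\}$, let $w^y\coloneqq\nabla_y^j\Psi(\cdot,\cdot\,;y)$. Differentiation under the expectation shows that $w^y(t,x)$ is continuous in $y$ and locally bounded in $(t,x,y)$. By the strong Markov property, its components have the form of Lemma \ref{lem:int}, with $\varphi=w^y$ and $\psi(u,z)=\nabla^j_yf(u,y,z,\alpha^\star(u,z))$. So $w^y$ and $\nabla_xw^y$ are bounded in $C^\gamma(D')$, locally uniformly in $y$. By the Arzel\`a--Ascoli theorem, both are continuous in $y$ for the uniform norm on $D'$. This proves \eqref{eq:R}, and the continuity of $\Psi$ before time $T$.

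\textit{Step 2: null sets.} Fix $(s,x)$ and $r\in(s,T]$. We claim that $\P^{0,x_0}[X_r\in E]=0$ implies $\P^{s,x}[X_r\in E]=0$, for any Borel set $E$. The function $w(u,z)\coloneqq\P^{u,z,\alpha^\star}[X_r\in E]$ is continuous for $u<r$, by Lemma \ref{lem:int}. Fix $u\in(s,r)$. The Markov property gives $w(u,X_u)=0$, $\P^{0,x_0}$-a.s. By the support theorem for non-degenerate diffusions \cite[Section 3]{SVs}, applied in a large ball, the law of $X_u$ charges every non-empty open set. Thus $w(u,\cdot)=0$, and the Markov property gives $w(s,x)=0$.

\textit{Step 3: change of initial condition.} Run Appendix \ref{app:dpp} from the initial condition $(s,x)$. The equilibrium property is used only in \eqref{eq:gain}. On the first step, where $r=s$, it is enough that $\E^\alpha[G]\to0$ as $\ell\to0$, and this follows from the continuity of $\Psi$. It remains to prove \eqref{eq:gain} for $r>s$, with the constant $\ell_\varepsilon$ associated with $(0,x_0)$.

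Choose versions of $\alpha$ and $\tau$ which are Borel functionals of the path. For a path $\omega$ on $[s,r]$, let $\beta^\omega$ be the control $\alpha\otimes_\theta\alpha^\star$ on $[r,T]$, with its past frozen at $\omega$. Set $\beta^\omega\coloneqq\alpha^\star$ outside $\{r<\tau\}$, and on the null set where freezing does not give an admissible control. On $\{r<\tau\}$, the gain in \eqref{eq:gain} equals
\[
\Gamma(\omega)\coloneqq J(r,\omega_r,\beta^\omega)-v(r,\omega_r).
\]
Any probability kernel on a Polish space is a measurable image of the uniform law on $[0,1]$ \cite[Lemma 3.22]{Kal}. We may thus write the $\P^{s,x}$-conditional law of the past, given $X_r=z$, as the law of $\Phi(z,U)$. Here $U$ is uniform, $\Phi$ is Borel, and every path $\Phi(z,\lambda)$ ends at $z$.

Fix $\lambda\in[0,1]$. Starting from $(0,x_0)$, play $\alpha^\star$ until $r$ and $\beta^{\Phi(X_r,\lambda)}$ afterwards. This control is admissible, so Definition \ref{def:eq} gives $\Gamma(\Phi(X_r,\lambda))\le\varepsilon\ell$, $\P^{0,x_0}$-a.s. By Step 2, the same holds $\P^{s,x}$-a.s. As $\lambda$ is arbitrary, Fubini's theorem yields $\Gamma\le\varepsilon\ell$, $\P^{s,x}$-a.s., which is \eqref{eq:gain}.
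\end{proof}

\end{document}
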